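# Exact interpolation and prediction of dynamical time series using stationary splines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smoothing spline recovers a sampled signal only as the sampling step $h$ tends to zero. We ask what happens at a fixed step if the spline is required to be stationary, as the signal is. The stationary spline is the stationary process with the least mean square second derivative among those whose samples have the correct law. We prove that it is the signal itself, for every $h$ below an explicit threshold and outside a countable set. The theorem covers every ergodic smooth flow with a delay embedding, the Mackey–Glass equation, and the first coordinate of the Lorenz system. It assumes neither band limitation nor mixing, and neither restriction on $h$ can be dropped. For hyperbolic measures we find all continuous stationary interpolants, and the threshold disappears. As a consequence, stationary smoothing followed by kernel based regression converges to the exact predictor at a fixed step, with unknown noise and an arbitrary real lookahead.

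## 1 Introduction

A dynamical time series is a record $y_j=u(jh)+e_j$, where $u(t)$ is an observable of a flow, $h$ is the sampling step, and $e_j$ is iid noise. One wishes to predict $u(t+t_f)$ from the delay vector

$$u(t;\tau)=\big(u(t),u(t-\tau),\dots,u(t-(D-1)\tau)\big).$$

For generic observables and large enough $D$, an exact predictor exists [15]. Regression on the noisy record does not find it, because its target is the best forecast from noisy coordinates [17].

Navarrete and Viswanath [12] therefore fit a cubic smoothing spline before applying kernel based regression. They prove convergence to the exact predictor for any compactly supported ergodic measure of a smooth flow with a delay embedding. Their theorem needs $h\to0$, and in their computations the spline loses much of its advantage on a coarse grid. They also note that the theorem does not cover their main example, the Mackey–Glass equation.

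An ordinary spline ignores one known property of the signal. The signal is stationary, whereas the statistics of a spline at its knots differ from those between them. We ask which process has the least bending energy among the *stationary* processes with the right samples. For a Gaussian signal with power above the Nyquist frequency, the answer is an alias, because folding the spectrum lowers the energy. For a dynamical signal, we show that the answer is the signal itself.

The closest earlier idea is due to Hinich and Wolinsky [4], who used stationarity to test for aliasing. Vixie, Sigeti and Wolinsky [18] applied that idea to Lorenz and Rössler signals and suggested that it might yield information from outside the Nyquist band. Lloyd [9] proved that *linear* reconstruction is exact if and only if the spectral measure is carried by a set disjoint from its translates by nonzero multiples of $2\pi/h$. Zeng et al. [19] find a critical step for identifying a vector field from its time-$h$ map. They use the full state and require a Koopman invariant subspace on which the generator is bounded.

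The results below recover the whole signal from a scalar observable, with no bound on its spectrum. Moreover, the signal is singled out among all stationary processes, which need not solve any differential equation. The variational problem that does so makes no reference to a state space or a model.

Section 2 states the theorems and the algorithm. Sections 3 and 4 contain the proofs. Section 5 verifies the hypotheses in examples and shows that the restrictions on $h$ are needed.

## 2 Prediction algorithm and statement of theorems

Give $C(\mathbb R)$ the topology of locally uniform convergence, and let $S_tx=x(t+\cdot)$. Let $X\subset C(\mathbb R)$ be a compact shift invariant set of $C^2$ signals whose first two derivatives are uniformly bounded. The signal $u$ is drawn from an ergodic invariant probability measure $\mu$ on $X$.

A *stationary interpolant* at step $h$ is a strictly stationary process $v$ with continuous paths such that $(v(jh))_{j\in\mathbb Z}$ has the law of $(u(jh))_{j\in\mathbb Z}$. Write $\mathbb E\,v(t)v(0)=\int e^{i\omega t}d\Gamma_v(\omega)$. The energy of $v$ is

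$$\mathcal E(v)=\int\omega^4\,d\Gamma_v(\omega)=\sup_{t>0}\,t^{-4}\,\mathbb E\big(v(t)-2v(0)+v(-t)\big)^2. \tag{2.1}$$

It equals $\mathbb E\,v''(0)^2$ if the mean square derivative exists, and is infinite otherwise. A *stationary spline* is a stationary interpolant of least energy. We say that the stationary spline is *exact* if $\mu$ is the only minimizing law.

Our dynamical assumption is that derivatives of the signal depend regularly on its past. Suppose the signals are $C^3$ and there are finite measures $m_k$ on $[0,\infty)$, of total mass $L_k$, such that for all $x,y\in X$,

$$|x^{(k)}(0)-y^{(k)}(0)|\le\int|x(-s)-y(-s)|\,dm_k(s),\qquad k=1,2,3. \tag{2.2}$$

For $k=1$, suppose also that $\int e^{bs}dm_1(s)<\infty$ for some $b>0$, and that

$$x'(0)-y'(0)=\int G(x,y,s)\,\big(x(-s)-y(-s)\big)\,dm_1(s), \tag{2.3}$$

where $G$ is Borel, continuous in $(x,y)$, and $|G|\le1$. Section 5 verifies these assumptions for flows with a delay embedding, for Mackey–Glass, and for Lorenz.

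**Theorem 1.** *Under these assumptions, there is a countable set $\mathcal R$ of resonant steps with the following property. Suppose $h\notin\mathcal R$, $hL_1<1$, and*

$$\kappa(h):=16\Big(\frac1h-L_1\Big)^2-2L_2-\frac h2(L_1L_2+L_3)>0.$$

*Then $S_h$ is ergodic and the stationary spline is exact. More precisely, if $v$ is a stationary interpolant and $x_0$ is the unique signal in $X$ with the same samples, then*

$$\mathcal E(v)-\mathcal E(u)\ge\frac{4\kappa(h)}{h^2}\,\sup_t\mathbb E\,|v(t)-x_0(t)|^2. \tag{2.4}$$

*If $\mu$ is weakly mixing, $\mathcal R$ is bounded away from zero, so exactness holds for every sufficiently small $h$.*

The second theorem needs neither (2.2) nor (2.3), and allows arbitrarily coarse sampling. Let $\varphi_t$ be the flow of a $C^2$ vector field $\mathcal F$ on $\mathbb R^d$. Let $\tilde\mu$ be a compactly supported ergodic measure that is not carried by an equilibrium or a periodic orbit. It is called hyperbolic if exactly one Lyapunov exponent, counted with multiplicity, is zero. Take $u(t)=g(\varphi_tp)$, where $g\in C^2$ and $p$ has law $\tilde\mu$.

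**Theorem 2.** *Suppose $\tilde\mu$ is hyperbolic, $\varphi_h$ is ergodic, and $p\mapsto(g(\varphi_{jh}p))_{j\in\mathbb Z}$ is injective on the support of $\tilde\mu$. Then every stationary interpolant has the form*

$$v(t)=g(\varphi_{s(t)}p).$$

*Here $p$ has law $\tilde\mu$, and $s$ is a continuous process independent of $p$, with stationary increments, $s(0)=0$, and $s(t+h)=s(t)+h$. The stationary spline is exact, and $u$ is the only stationary interpolant whose shift by $h$ is ergodic.*

We now describe the algorithm. The data are $y_0,\dots,y_{N-1}$, and $T=Nh$. The noise is independent of $u$, with mean zero and an unknown law $\nu_0$. Let $B$ be any constant such that $|u|\le B$, $\mathbb Ee_j^2\le B$, and

$$|x(0)-y(0)|\le B\sup_{j\ge1}\frac{|x(-jh)-y(-jh)|}{j}\qquad(x,y\in X). \tag{2.5}$$

Lemma 4 shows that (2.5) holds for large $B$ in the setting of Theorem 1. It also holds whenever a delay map, with delay a multiple of $h$, is a smooth embedding.

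Extend the data periodically, and let $Q_N$ be the law of $(y_{J+j})_{j\in\mathbb Z}$ with $J$ uniform in $\{0,\dots,N-1\}$. For a $T$-periodic function $v$, let $P_v$ be the law of $v(\vartheta+\cdot)$ with $\vartheta$ uniform in the whole interval $[0,T]$. This averaging over all phases is what imposes stationarity.

For a law $P$ on paths and a noise law $\nu$, let $P\star\nu$ be the law of the noisy samples. Let

$$\Delta(P)=\mathbb E\Big(|v(0)-\tilde v(0)|-B\sup_{j\ge1}\frac{|v(-jh)-\tilde v(-jh)|}{j}\Big)_+,$$

where $v,\tilde v$ are independent with law $P$. This term serves only to separate the signal from unknown noise. Fix a metric $\operatorname{dist}$ for weak convergence of laws on $\mathbb R^{\mathbb Z}$.

The first step finds a minimizer $(v_N,\nu_N)$ of

$$\operatorname{dist}(P_v\star\nu,Q_N)+\Delta(P_v)+\frac\lambda T\int_0^Tv''(t)^2\,dt. \tag{2.6}$$

Here $v$ ranges over $T$-periodic $W^{2,2}$ functions with $|v|\le B$, and $\nu$ over laws with mean zero and variance at most $B$. Minimizers exist by compactness, and any one may be used. The second step is regression in the Hilbert space $\mathcal H_K$ of a fixed Gaussian kernel, as in [12]:

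$$f_N=\operatorname*{argmin}_{f\in\mathcal H_K}\ \frac1T\int_0^T\big(f(v_N(t;\tau))-v_N(t+t_f)\big)^2dt+\Lambda\|f\|_K^2. \tag{2.7}$$

Neither $\tau$ nor $t_f$ has to be a multiple of $h$. Define $F$ by $F(u(0;\tau))=\mathbb E[u(t_f)\mid u(0;\tau)]$. It is the exact predictor whenever one exists. Let $\mu_D$ be the law of $u(0;\tau)$.

**Theorem 3.** *Fix a step $h$ at which $S_h$ is ergodic and the stationary spline is exact, and let $B$ be as above. Given $\epsilon>0$, for all sufficiently small $\Lambda>0$ there is $\lambda_0>0$ such that, for $0<\lambda<\lambda_0$,*

$$\limsup_{N\to\infty}\int|f_N-F|^2\,d\mu_D\le\epsilon\qquad\text{almost surely.}$$

## 3 Proof of exactness

We assume (2.2) and (2.3) until Theorem 1 is proved. The first lemma shows that the samples determine a signal once $X$ is known.

**Lemma 4.** *If $hL_1<2$, the map $\Pi x=(x(jh))_{j\in\mathbb Z}$ is injective on $X$, and (2.5) holds for large $B$.*

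*Proof.* Let $\delta=x-y$. Every time is within $h/2$ of the grid, so

$$\sup|\delta|\le\sup_j|\delta(jh)|+\tfrac12hL_1\sup|\delta|.$$

This gives injectivity.

Next take $b>0$ so small that $M=\int e^{bs}dm_1$ satisfies $he^{bh/2}M<2$. Put $H(t)=\sup_{s\le t}e^{bs}|\delta(s)|$. Then $e^{bt}|\delta'(t)|\le MH(t)$, so

$$H(0)\le e^{bh/2}\Big(\sup_{j\le0}e^{bjh}|\delta(jh)|+\tfrac12hMH(0)\Big).$$

Gronwall's inequality gives $H(h)\le CH(0)$. Thus $|\delta(h)|\le C\sup_{j\le0}e^{bjh}|\delta(jh)|$, which implies (2.5) after a shift. ∎

To define resonance, write $S_t^*V=V\circ S_t$ and $G_s(x)=G(x,x,s)$. The variational equation for a bounded continuous function $\zeta:\mathbb R\to L^2(\mu;\mathbb C)$ is

$$\zeta'(t)=\int(S_t^*G_s)\,\zeta(t-s)\,dm_1(s), \tag{3.1}$$

understood in integrated form. Let $\Omega$ be the set of real $\omega$ for which $e^{i\omega t}S_t^*V$ solves (3.1) for some $V\neq0$. Let $E$ be the countable group of eigenfrequencies of $S_t^*$. Set

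$$\mathcal R=\{h>0:\ 2\pi n/h\in\Omega\cup E\ \text{ for some integer }n\ne0\}.$$

If $h\notin\mathcal R$, then $S_h$ is ergodic, since a nonconstant $S_h$-invariant function would give an eigenfrequency $2\pi n/h\neq0$.

The following proof uses Gram determinants in the manner of dimension bounds for harmonic functions [2, 8].

**Lemma 5.** *The set $\Omega$ meets only finitely many cosets of $E$. Hence $\mathcal R$ is countable, and it is bounded away from zero if $\mu$ is weakly mixing.*

*Proof.* Take $\omega_1,\dots,\omega_n\in\Omega$ in distinct cosets, with corresponding $V_1,\dots,V_n$. By Fubini's theorem, for almost every $x$ the functions $Y_j(t)=e^{i\omega_jt}V_j(S_tx)$ have locally absolutely continuous versions solving

$$Y'(t)=\int G_s(S_tx)\,Y(t-s)\,dm_1(s).$$

By the ergodic theorem, $R^{-1}\int_{-R}^0Y_j\overline{Y_l}\,dt$ converges for almost every $x$. For $j=l$ the limit is $\|V_j\|^2$. For $j\ne l$ it is zero, since it would otherwise be an eigenfunction with frequency $\omega_l-\omega_j$. Fix such an $x$. The $Y_j$ span an $n$-dimensional space of solutions, each satisfying $\int_{-R}^0|Y|^2=O(R)$.

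On this space define

$$q_t(Y)=\int_{-\infty}^te^{2b(s-t)}|Y(s)|^2ds,$$

and let $M=\int e^{bs}dm_1<\infty$. Minkowski's inequality gives $q_t(Y')\le M^2q_t(Y)$. Integrating the derivative of $e^{2b(s-t)}|Y(s)|^2$ then gives

$$|Y(t)|^2\le2(b+M)\,q_t(Y).$$

Also $\frac d{dt}q_t(Y)=|Y(t)|^2-2bq_t(Y)\le2Mq_t(Y)$. So $q_t(Y)=0$ forces $Y\equiv0$, and $q_t$ is positive definite. Its determinant in the basis $Y_j$ satisfies

$$\frac d{dt}\log\det q_t=\max_{Y\ne0}\frac{|Y(t)|^2}{q_t(Y)}-2bn\le2(b+M-bn).$$

If $n>1+M/b$, the determinant grows exponentially as $t\to-\infty$. That is impossible, because its entries are $O(|t|)$. So $n\le1+M/b$. For weakly mixing $\mu$ we have $E=\{0\}$, and $\Omega$ is finite. ∎

Now let $hL_1<1$, and realize a stationary interpolant $v$ on its path space. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of that space. Time shifts act on it as a strongly continuous unitary group $U_\theta$, with skew-adjoint generator $A$.

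For each $\theta$, the sequence $(v(\theta+jh))_j$ lies in the compact set $\Pi X$ almost surely. By continuity, this holds for all $\theta$ at once. Lemma 4 gives a unique $x_\theta\in X$, continuous in $\theta$, with $x_\theta(jh)=v(\theta+jh)$ for all $j$. It has law $\mu$, and $x_{\theta+h}=S_hx_\theta$. Define

$$W_k(t)=x_0^{(k)}(t),\qquad w_k(t,\theta)=x_\theta^{(k)}(t-\theta)=U_\theta W_k(t-\theta).$$

Thus $w_0(\cdot,\theta)$ is the signal in $X$ that agrees with $v$ on the grid $\theta+h\mathbb Z$, and

$$v(t)=w_0(t,t),\qquad w_k(t,\theta+h)=w_k(t,\theta).$$

Every stationary interpolant is therefore described by a random closed loop of true signals. We must show that a nonconstant loop raises the energy. We may assume $\mathcal E(v)<\infty$, which means that $v(0)$ lies in the domain of $A^2$. Put $L_0=1$.

**Lemma 6.** *For $k\le2$, $W_k(t)$ lies in the domain of $A$. With $z_k(t)=AW_k(t)-W_{k+1}(t)$, we have $\partial_\theta w_k(t,\theta)=U_\theta z_k(t-\theta)$ in $L^2$. The number $Z=\sup_t\|z_0(t)\|$ is finite, and*

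$$\|w_k(t,\theta)-w_k(t,0)\|\le L_kZ|\theta|\quad(k\le3),\qquad\|z_k(t)\|\le L_kZ\quad(k\le2). \tag{3.2}$$

*The $z_k$ are Lipschitz in $t$, $z_0'=z_1$, and $z_k(t+h)=U_hz_k(t)$.*

*Proof.* Let $\delta_\theta(t)=w_0(t,\theta)-w_0(t,0)$, a difference of two members of $X$. By (2.2) and Minkowski's inequality,

$$\sup_t\|\delta_\theta^{(k)}(t)\|\le L_k\sup_t\|\delta_\theta(t)\|. \tag{3.3}$$

On the grid,

$$\delta_\theta(jh)=\big[x_\theta(jh-\theta)-x_\theta(jh)\big]+\big[v(jh+\theta)-v(jh)\big],$$

which has norm $O(|\theta|)$ uniformly in $j$. As in Lemma 4, it follows that $\sup_t\|\delta_\theta(t)\|=O(|\theta|)$.

Third derivatives are uniformly bounded on $X$ by (2.2). So (3.3) gives $\|U_\theta W_k(t)-W_k(t)\|=O(|\theta|)$ for $k\le2$, uniformly in $t$. By the spectral theorem, $W_k(t)$ is in the domain of $A$, and $Z<\infty$.

The formula for $\partial_\theta w_k$ now follows from the product rule. It gives $\|\delta_\theta(t)\|\le Z|\theta|$, and (3.3) yields (3.2). Since $z_k$ is the limit of $\delta_\theta^{(k)}/\theta$, it is Lipschitz and $z_0'=z_1$. Finally, $U_hW_k(t)=W_k(t+h)$ gives the last assertion. ∎

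Below, $W_k$ and $z_k$ without an argument are evaluated at $t=0$.

**Lemma 7.** *We have*

$$\mathcal E(v)-\mathcal E(u)=\|z_1+Az_0\|^2-2\langle z_2,z_0\rangle+2\langle W_2,z_1\rangle-2\langle W_3,z_0\rangle, \tag{3.4}$$

*and $\|z_1+Az_0\|\ge4(1/h-L_1)Z$.*

*Proof.* Since $v(0)=W_0$, we have $Av(0)=W_1+z_0$. Hence $z_0$ is in the domain of $A$, and

$$A^2v(0)=W_2+z_1+Az_0.$$

Expand the squared norm, using $\|W_2\|^2=\mathcal E(u)$ and $\langle W_2,Az_0\rangle=-\langle W_3+z_2,z_0\rangle$. This proves (3.4).

Because the loop is closed, $\int_{-h/2}^{h/2}U_\theta z_0(-\theta)\,d\theta=0$. The integrand is within $|\theta|(L_1Z+\|Az_0\|)$ of $z_0$, so

$$\|z_0\|\le\frac h4\big(L_1Z+\|Az_0\|\big).$$

Since $\|z_0(t)\|$ has period $h$, we also have $Z\le\|z_0\|+hL_1Z/2$. Together these give $\|Az_0\|\ge(4/h-3L_1)Z$. Now use $\|z_1\|\le L_1Z$. ∎

The last two terms of (3.4) appear to be linear in the size of the loop. If they were, a small loop could lower the energy. Away from resonance, they are quadratic.

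**Lemma 8.** *If $h\notin\mathcal R$, then $|\langle W_j,z_k\rangle|\le\frac h4L_jL_kZ^2$ for $j\le3$ and $k\le1$.*

*Proof.* Apply (2.3) at time $t$ to $w_0(\cdot,\theta)$ and $w_0(\cdot,0)$. Divide by $\theta$ and let $\theta\to0$. The difference quotients converge in $L^2$ with uniformly bounded norms, and $G$ converges boundedly. Therefore

$$z_0'(t)=\int G_s(S_tx_0)\,z_0(t-s)\,dm_1(s).$$

So $\zeta(t)=\mathbb E[z_0(t)\mid x_0]$, regarded as an element of $L^2(\mu)$, solves (3.1). Also $\zeta(t+h)=S_h^*\zeta(t)$, because the shift by $h$ takes $(x_0,z_0(t))$ to $(S_hx_0,z_0(t+h))$.

Thus $\theta\mapsto S_{-\theta}^*\zeta(\theta)$ is continuous and has period $h$. Let $V$ be its Fourier coefficient at $\omega=2\pi n/h$. Then

$$e^{i\omega t}S_t^*V=\frac1h\int_0^he^{-i\omega\theta}S_{-\theta}^*\zeta(t+\theta)\,d\theta.$$

For each $\theta$, the integrand solves (3.1) as a function of $t$. Hence so does the left side, and $V=0$ for $n\ne0$. It follows that $\zeta(t)=S_t^*\zeta(0)$ and $\zeta'(t)=S_t^*\zeta'(0)$.

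Since $W_j(t)$ is a fixed function of $S_tx_0$, conditioning on $x_0$ shows that $\langle W_j(t),z_k(t)\rangle$ does not depend on $t$. It therefore equals its average over a period, which is

$$\frac1h\int_{-h/2}^{h/2}\big\langle w_j(0,\theta),\partial_\theta w_k(0,\theta)\big\rangle\,d\theta.$$

Since $\partial_\theta w_k$ has integral zero, we may subtract $w_j(0,0)$ from the first factor. By (3.2), the integrand is then at most $L_jL_kZ^2|\theta|$ in absolute value. ∎

*Proof of Theorem 1.* Lemmas 7 and 8, with $|\langle z_2,z_0\rangle|\le L_2Z^2$, give

$$\mathcal E(v)-\mathcal E(u)\ge\kappa(h)Z^2.$$

Periodicity and (3.2) give $\|v(t)-x_0(t)\|=\|w_0(t,t)-w_0(t,0)\|\le hZ/2$. This proves (2.4). A minimizer must therefore equal $x_0$, which has law $\mu$. The assertions about $\mathcal R$ are Lemma 5. ∎

*Remark.* Suppose the signals are smooth and (2.2) holds for all $k$. The $r$-th derivative of the periodic function $\langle W_j(t),z_k(t)\rangle$ is then at most $C_rZ$ in size, so the function is within $C_rh^rZ$ of its average. For a minimizer, this gives $\kappa(h)Z^2\le C_r'h^rZ$. Even at resonant steps, the error of the stationary spline is thus smaller than every power of $h$.

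We turn to Theorem 2. We may cut off $\mathcal F$ outside a neighborhood of the support of $\tilde\mu$. Call a continuous path $\gamma$ on a compact interval *tame* if, for each $r>0$, there is $\delta>0$ such that

$$\Big\{n:\ \sup_{|t-t'|\le\delta}|\varphi_{nh}\gamma(t)-\varphi_{nh}\gamma(t')|\ge r\Big\}$$

has upper density less than $1/2$ in both the positive and the negative integers. Tameness is preserved by restriction, by reversal, and by composition with any $\varphi_s$. The next lemma is a nonuniform version of continuum-wise expansiveness [5]. Its role is like that of expansiveness in the study of centralizers of flows [13].

**Lemma 9.** *For $\tilde\mu$-almost every $p$, every tame path with $\gamma(0)=p$ satisfies $\gamma(t)=\varphi_{\sigma(t)}p$ for small $t\geq 0$, with $\sigma$ continuous and $\sigma(0)=0$.*

*Proof.* Let $p_n=\varphi_{nh}p$. A positive function $c$ is *tempered* if $n^{-1}\log c(p_n)\to0$ almost everywhere as $n\to\pm\infty$. The function $c=\min(1,|\mathcal F|)$ is tempered: the increments of $\log c(p_n)$ are bounded, so the limit exists, and it vanishes by recurrence.

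Define $\Phi_n(\sigma,\eta)=\varphi_\sigma(p_n+\eta)$ for $\eta\perp\mathcal F(p_n)$. Its local inverse is defined on a ball about $p_n$ with radius of order $c(p_n)^2$, and has second derivatives $O(c(p_n)^{-3})$. For small $\eta$, write $\varphi_h(p_n+\eta)=\Phi_{n+1}(\sigma_n(\eta),P_n\eta)$. Then, for every real $\sigma$,

$$\varphi_h\Phi_n(\sigma,\eta)=\Phi_{n+1}\big(\sigma+\sigma_n(\eta),P_n\eta\big). \tag{3.5}$$

The maps $DP_n(0)$ give the action of $D\varphi_h$ modulo the flow direction, so they have no zero exponent. By Oseledets–Pesin reduction [6, Supplement], there are $\chi>0$, a measurable invariant splitting $\eta=\eta^u+\eta^s$, and norms $|\eta|_n=\max(|\eta^u|_n,|\eta^s|_n)$ with two properties. The norms agree with the Euclidean norm up to tempered factors, and $DP_n(0)$ expands $\eta^u$ and contracts $\eta^s$ by a factor of at least $e^\chi$.

Choose $\epsilon>0$ with $e^\chi-\epsilon>e^{2\epsilon}$ and $e^{-\chi}+\epsilon<e^{-\epsilon}$. Every tempered function has a positive measurable minorant that changes by a factor of at most $e^\epsilon$ per step [6, Supplement]. Hence there are radii $\rho_n=\rho(p_n)$, with $e^{-\epsilon}\le\rho_{n+1}/\rho_n\le e^\epsilon$, such that

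$$|P_n\eta-DP_n(0)\eta|_{n+1}\le\epsilon|\eta|_n\qquad\text{for }|\eta|_n\le\rho_n.$$

We choose them so that the same holds for $\varphi_{-h}$.

Choose a measurable $r(p)>0$ such that the local inverse of $\Phi_0$ is defined, and has $|\eta|_0<\rho_0$, on the ball of radius $r(p)$ about $p$. Fix $r_0>0$ with $\tilde\mu(r>r_0)>1/2$. Take $\delta$ from the definition of tameness for $r_0$. Decrease it so that $\gamma=\Phi_0(\sigma,\eta_0)$ on $[0,\delta]$, with $|\eta_0|_0<\rho_0$. We claim that $\eta_0\equiv0$.

Suppose $\eta_0(t_0)\ne0$. Reversing the flow if necessary, assume it lies in the cone $|\eta^u|\ge|\eta^s|$. Inductively put $\eta_{n+1}=P_n\eta_n$ on $[0,t_n]$. Let $t_{n+1}$ be the first time at which $|\eta_{n+1}|_{n+1}=\rho_{n+1}$, or $t_n$ if there is none.

The stable component of $\eta_{n+1}$ has norm at most $(e^{-\chi}+\epsilon)\rho_n<\rho_{n+1}$. So an endpoint on the boundary lies in the cone. Any other endpoint is the image of the preceding one, so it also lies in the cone, and its norm has grown by at least $e^{2\epsilon}$. The ratios $a_n=|\eta_n(t_n)|_n/\rho_n$ therefore satisfy $a_{n+1}\ge\min(1,e^\epsilon a_n)$. Thus $a_n=1$ for all large $n$.

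By (3.5), $\eta_n$ is the second component of a continuous lift of $\varphi_{nh}\gamma$ under $\Phi_n$, starting at the origin. If $\varphi_{nh}\gamma([0,\delta])$ stayed in the ball of radius $r(p_n)$ about $p_n$, this lift would be the one given by the local inverse, and $a_n<1$. So the path leaves that ball for all large $n$. But $r(p_n)>r_0$ on a set of density greater than $1/2$, contradicting the choice of $\delta$. ∎

*Proof of Theorem 2.* As before, injectivity lifts $v$ to a continuous stationary process $\xi(t)$, with marginal law $\tilde\mu$, such that $v=g(\xi)$ and $\xi(t+h)=\varphi_h\xi(t)$.

On a compact interval, the paths $\varphi_{nh}\xi=\xi(nh+\cdot)$ form a stationary sequence. By the ergodic theorem, the densities in the definition of tameness exist. They decrease as $\delta\downarrow0$, and their expectations tend to zero by continuity of $\xi$. So $\xi$ is almost surely tame on every compact interval.

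The point $p=\xi(0)$ is almost surely recurrent, with an injective orbit. Let $[0,t_1)$ be the maximal interval on which $\xi(t)=\varphi_{s(t)}p$ with $s$ continuous. Lemma 9 gives $t_1>0$. Suppose $t_1<\infty$. The limit points of $s(t)$ as $t\uparrow t_1$ form an interval in $[-\infty,\infty]$. It cannot contain two finite points, because the orbit is injective. Nor can it be $\{\infty\}$ or $\{-\infty\}$, because a recurrent nonconstant orbit does not converge. So $s$ extends continuously to $t_1$. Applying Lemma 9 to $\varphi_{-s(t_1)}\xi(t_1+\cdot)$ extends it further, a contradiction. Negative times are treated in the same way.

Injectivity of the orbit gives $s(t+h)=s(t)+h$. Shifting $\xi$ by $\theta$ replaces $s$ by $s(\theta+\cdot)-s(\theta)$, so $s$ has stationary increments. Shifting by $h$ leaves $s$ unchanged and replaces $p$ by $\varphi_hp$. The conditional law of $s$ given $p$ is therefore $\varphi_h$-invariant, and hence constant. This proves independence. If the shift of $v$ by $h$ is ergodic, then $s$ is deterministic and additive, so $s(t)=t$.

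It remains to compare energies. The function $t\mapsto\mathbb Ee^{i\omega s(t)}$ is continuous and positive definite, so it is the Fourier transform of a probability measure $\gamma_\omega$. By independence, $\Gamma_v=\int\gamma_\omega\,d\Gamma_u(\omega)$. Moreover,

$$\mathbb E\big|e^{i\omega s(\theta+t)}-e^{i\omega s(\theta)}\big|^2\le t^2\int\alpha^2d\gamma_\omega(\alpha). \tag{3.6}$$

Suppose $\mathcal E(v)<\infty$. Since $u$ is nonconstant, the right side is finite for some $\omega\ne0$. The paths of $e^{i\omega s}$, and hence of $s$, then lie in $W^{1,2}_{\rm loc}$. Put

$$\beta=\frac1h\,\mathbb E\int_0^hs'(t)^2dt.$$

Since $s(h)=h$, we have $\beta\ge1$, with equality only if $s(t)=t$. Fatou's lemma and (3.6) give $\int\alpha^2d\gamma_\omega\ge\beta\omega^2$ for every $\omega$. Hence $\int\alpha^4d\gamma_\omega\ge\beta^2\omega^4$, and $\mathcal E(v)\ge\beta^2\mathcal E(u)$. As $0<\mathcal E(u)<\infty$, the stationary spline is exact. ∎

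## 4 Proof of convergence

We first separate the signal from the noise. The use of dependence between coordinates to identify an unknown noise law is due to Gassiat, Le Corff and Lehéricy [3]. We give a direct proof of the case needed here.

**Lemma 10.** *Let $a$ and $\tilde a$ be bounded stationary sequences, in each of which the present term is a measurable function of the past. Suppose they have the same law after each is corrupted by its own independent iid noise of mean zero. Then $a$ and $\tilde a$ have the same law.*

*Proof.* Let $\Psi_n(\alpha,\beta)=\mathbb E\exp\big(i\alpha a_0+i\sum_{j=1}^n\beta_ja_{-j}\big)$, and define $\tilde\Psi_n$ likewise. Both are entire. The characteristic functions of the noises are nonzero near the origin, and cancelling them gives

$$\Psi_n(\alpha,\beta)\,\tilde\Psi_n(\alpha,0)\,\tilde\Psi_n(0,\beta)=\tilde\Psi_n(\alpha,\beta)\,\Psi_n(\alpha,0)\,\Psi_n(0,\beta).$$

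This holds for small real arguments, and hence on $\mathbb C^{n+1}$.

Fix $\alpha_0\in\mathbb C$. The conditional expectation of $e^{i\alpha_0a_0}$ given $a_{-1},\dots,a_{-n}$ converges to $e^{i\alpha_0a_0}\ne0$. So $\Psi_n(\alpha_0,\cdot)\not\equiv0$ for large $n$, and the same holds for $\tilde\Psi_n$. Choose $\beta$ at which all four factors involving $\beta$ are nonzero when $\alpha=\alpha_0$. The identity shows that the characteristic functions of $a_0$ and $\tilde a_0$ vanish to the same order at $\alpha_0$.

Both have exponential type, so by Hadamard's theorem their ratio is $e^{c\alpha}$. The means agree, so $c=0$. The characteristic functions of the two noises therefore agree near zero. Those of all finite blocks of $a$ and $\tilde a$ then agree near zero, and hence everywhere. ∎

**Lemma 11.** *Assume the hypotheses of Theorem 3. For every weak neighborhood $\mathcal U$ of $\mu$ there is $\lambda_0>0$ such that, for $0<\lambda<\lambda_0$, almost surely $P_{v_N}\in\mathcal U$ for all large $N$.*

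*Proof.* The noisy samples are ergodic, so $Q_N\to Q=\mu\star\nu_0$ almost surely. Multiply $u$ by a cutoff with values in $[0,1]$ that equals one on $[1,T-1]$, vanishes near $0$ and $T$, and has uniformly bounded first and second derivatives. Extend the product periodically and call it $u_T$. By the ergodic theorem, $P_{u_T}\to\mu$ and $\mathcal E(P_{u_T})\to\mathcal E(u)$.

The functional $\Delta$ is weakly continuous on laws of paths bounded by $B$, and $\Delta(\mu)=0$. Testing with $(u_T,\nu_0)$ shows that the minimum of (2.6) has limit superior at most $\lambda\mathcal E(u)$.

A stationary process with $|v|\le B$ satisfies $\mathbb E(v(t)-v(0))^2\le B\,\mathcal E(v)^{1/2}t^2$. By Kolmogorov's criterion, laws of such processes with bounded energy are tight. The energy is lower semicontinuous by (2.1), and the admissible noise laws form a compact set. So $(P_{v_N},\nu_N)$ is relatively compact. Its limit points lie in the compact set $\mathcal K_\lambda$ of pairs $(P,\nu)$ such that $\nu$ is admissible, $P$ is stationary with paths bounded by $B$, and

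$$\mathcal E(P)\le\mathcal E(u),\qquad\operatorname{dist}(P\star\nu,Q)+\Delta(P)\le\lambda\mathcal E(u).$$

These sets decrease to $\mathcal K_0$ as $\lambda\downarrow0$. If $(P,\nu)\in\mathcal K_0$, inequality (2.5) holds on the support of $P$, so its present sample is a function of the past samples. By Lemma 10, $P$ is the law of a stationary interpolant. Exactness gives $P=\mu$. By compactness, all first components in $\mathcal K_\lambda$ lie in the interior of $\mathcal U$ for small $\lambda$. ∎

*Proof of Theorem 3.* The space $\mathcal H_K$ is dense in the continuous functions on any compact set [16], and hence in $L^2(\mu_D)$. Choose $F_\epsilon\in\mathcal H_K$ with $\int|F_\epsilon-F|^2d\mu_D\le\epsilon/4$. Take $\Lambda$ with $\Lambda\|F_\epsilon\|_K^2\le\epsilon/4$.

Write $R_P(f)=\mathbb E_P(f(v(0;\tau))-v(t_f))^2$. Comparison with $f=0$ gives $\|f_N\|_K\le B\Lambda^{-1/2}$. Fix a ball of $\mathcal H_K$ of at least this radius that contains $F_\epsilon$. Its members are uniformly bounded and uniformly Lipschitz. So $|R_P-R_\mu|\le\epsilon/4$ on the ball whenever $P$ has paths bounded by $B$ and lies in a suitable neighborhood of $\mu$. By Lemma 11 and (2.7), for small $\lambda$ and large $N$,

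$$R_\mu(f_N)\le R_\mu(F_\epsilon)+3\epsilon/4.$$

The theorem follows from $R_\mu(f)=R_\mu(F)+\int|f-F|^2d\mu_D$. ∎

## 5 Illustrations

The first three examples verify the hypotheses of Theorem 1. The remaining three test its restrictions on $h$.

**Flows with a delay embedding.** Suppose the vector field and observable are $C^4$. Suppose also, as in [12], that some delay map embeds a neighborhood of the compact invariant set. Then $u^{(k)}(t)=g_k(u(t;\tau))$ for $k\le3$, where $g_k$ may be taken to be a compactly supported $C^1$ function on $\mathbb R^D$. Integrating its gradient along line segments gives (2.2) and (2.3), with $m_k$ carried by the delays. No relation between $\tau$ and $h$ is needed.

**The Mackey–Glass equation.** The benchmark of [11, 12] is

$$u'(t)=-0.1\,u(t)+\psi(u(t-17)),\qquad\psi(x)=\frac{0.2\,x}{1+x^{10}}.$$

With $q=1/(1+x^{10})$ and $r=q(1-q)$,

$$\psi'=2q^2-1.8q,\qquad\psi''=-\frac{2r(20q-9)}x,\qquad\psi'''=\frac{2r(600r-99)}{x^2}.$$

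For $x\ge0$, we have $0\le\psi\le0.145$, $|\psi'|\le0.405$, $|\psi''|\le3$, and $|\psi'''|\le30$. So (2.3) holds with $L_1=0.505$. Bounded nonnegative solutions on $\mathbb R$ satisfy $0.1u\le c$, $|u'|\le c$, and $|u''|\le cL_1$, where $c=0.145$. Differentiating the equation twice gives (2.2) with

$$L_2=L_1^2+3c<0.7,\qquad L_3=L_1L_2+9cL_1+30c^2<1.7.$$

Hence $\kappa(h)\ge\kappa(1)>1.4$ for $h\le1$. For every ergodic measure on these solutions, the stationary spline is exact at all but countably many steps $h\le1$. This range extends to the step used in [12]. We do not claim that a finite delay vector predicts this signal exactly. However, Lemma 4 shows that the past samples determine it, so with $\tau=h$ the mean square error of $F$ tends to zero as $D\to\infty$.

**The Lorenz system.** Take $u=x$ on a compact invariant set of

$$\dot x=10(y-x),\qquad\dot y=28x-y-xz,\qquad\dot z=xy-\tfrac83z.$$

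The difference of two solutions $(x,y,z)$ and $(\tilde x,\tilde y,\tilde z)$ satisfies

$$\frac d{dt}\begin{pmatrix}\delta y\\ \delta z\end{pmatrix}=\begin{pmatrix}-1&-x\\ x&-8/3\end{pmatrix}\begin{pmatrix}\delta y\\ \delta z\end{pmatrix}+\begin{pmatrix}28-\tilde z\\ \tilde y\end{pmatrix}\delta x.$$

The homogeneous propagator over time $t$ has norm at most $e^{-t}$, which is the mechanism of Pecora–Carroll synchronization [14]. Variation of constants from $-\infty$ shows that the signal determines the state continuously. It also gives (2.3), with $m_1$ the sum of an atom of mass $10$ at zero and a multiple of $e^{-s}ds$. Higher derivatives of $x$ are polynomials in the state, so (2.2) holds too. The physical measure of the Lorenz attractor is mixing [10]. Its stationary spline is therefore exact for every sufficiently small $h$, with no genericity assumption on the observable.

**Periodic signals.** Let $u$ be a nonconstant $C^2$ signal with least period $\ell$ and uniform phase, and let $h/\ell$ be irrational. The samples determine the phase, and paths on the circle lift to the line. The proof of Theorem 2 then applies with $s(t+h)=s(t)+h+n\ell$ for a random integer $n$, and $\beta\ge\mathbb E(1+n\ell/h)^2$. The stationary spline is therefore exact if $h<\ell/2$. If $h>\ell/2$, the interpolant $u((1-\ell/h)t)$ has smaller energy. The threshold is thus the Nyquist step of the fundamental frequency, however many harmonics are present.

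**Resonant steps.** Let $\varphi_tp=p+t\alpha$ be an irrational flow on $\mathbb R^2/2\pi\mathbb Z^2$. For $n\in\mathbb Z^2\setminus\{0\}$, the map

$$H_\epsilon p=p+\epsilon\cos(n\cdot p)\,n^\perp$$

preserves area. It commutes with $\varphi_h$ when $h\,n\cdot\alpha\in2\pi\mathbb Z$, and then $g(H_\epsilon\varphi_tp)$ is a stationary interpolant. The derivative of its energy at $\epsilon=0$ is $\langle[\partial^4,V]g,g\rangle$, where $\partial=\alpha\cdot\nabla$ and $V=\cos(n\cdot p)\,n^\perp\cdot\nabla$.

The commutator is symmetric, and it does not annihilate $e^{il\cdot p}$ when $l$ is not parallel to $n$. By Baire's theorem, for generic smooth $g$ the derivative is nonzero for every $n$. Generic $g$ also gives a delay embedding. So Theorem 1 applies, and yet exactness fails on a dense countable set of steps.

**Coarse steps.** Suppose a smooth measure preserving circle action $R_\theta$, of period $2\pi$, commutes with the flow and does not preserve $g$. The signals $u_c(t)=g(R_{ct}\varphi_tp)$ and $u_{c\pm2\pi/h}(t)$ have the same samples. The energy of $u_c$ is a polynomial of degree four in $c$. If $c$ is not a critical point, one of the two aliases has smaller energy for all large $h$. Frame flows of compact hyperbolic three-manifolds give examples that are mixing and have positive entropy. Those two properties therefore cannot replace hyperbolicity in Theorem 2.

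## 6 Discussion

Kernel based prediction from a flow does not require the sampling step to tend to zero. At a fixed nonresonant step below the threshold, stationarity and least bending energy determine the law of the signal between samples. Theorem 3 uses only that law. It does not denoise the observed trajectory, so it does not conflict with impossibility results such as Lalley's [7].

The definition of the stationary spline is a linear program over laws of paths. In this respect it resembles Brenier's least action problem for generalized incompressible flows [1], where smooth Euler solutions are the unique minimizers over short times. Here the signal need not solve any Euler–Lagrange equation. It is a minimizer because the law of the entire sample sequence is prescribed, and, away from resonance, this constraint removes the first variation of the energy.

As in [12], the convergence theorem gives no rate, and its tuning parameters depend on the signal. The functional (2.6) is not convex in $v$, and we make no claim about the cost of minimizing it. We also have no test for whether a particular step, such as $h=1$ for Mackey–Glass, is resonant.
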